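\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\DM}{D^{\mathrm{M}}}

\begin{document}

\title{\textbf{Sufficiency of quantum channels and R\'enyi relative entropy differences: the exact parameter range and recovery bounds of optimal order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Datta and Wilde proved that, for positive definite operators and certain orders $\alpha$, two R\'enyi generalizations of a relative entropy difference are non-negative and vanish exactly when the channel is sufficient. We place both quantities in a family $\Delta_{\alpha,z}$ and determine, in finite dimensions, all $\alpha\neq1$ and $z>0$ for which this theorem holds: they are those with $z\geq|\alpha-1|$. In this region, for arbitrary $\rho,\sigma$ with $\supp\rho\subseteq\supp\sigma$, we bound $\Delta_{\alpha,z}$ from below by a measured R\'enyi relative entropy between $\rho$ and its image under the channel followed by an explicit recovery channel that does not depend on $\rho$. The order of this relative entropy is $\min\{\alpha,z/(z+1-\alpha)\}$, and we show that it is optimal. It equals $\alpha$ for both original quantities, including when $\alpha>1$. The measured quantity can be replaced by the $\alpha$-$z$ R\'enyi relative entropy if and only if $z=|\alpha-1|$. For $z<|\alpha-1|$ the theorem fails already for a dephased qubit, where $\Delta_{\alpha,z}$ takes every real value without the channel being sufficient. The same threshold governs the R\'enyi conditional mutual information and quantum Markov chains.
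\end{abstract}

\section{Introduction}

A quantum channel $\cN$ is \emph{sufficient} for a state $\rho$ and a positive semidefinite operator $\sigma$ if some channel $\cR$ satisfies $\cR(\cN(\rho))=\rho$ and $\cR(\cN(\sigma))=\sigma$. Throughout, we assume that $\supp\rho\subseteq\supp\sigma$ and then call $(\rho,\sigma,\cN)$ a \emph{triple}. By a theorem of Petz \cite{Petz88}, sufficiency is equivalent to the vanishing of the relative entropy difference $D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))$. For the triple
\begin{equation}\label{eq:cmi-triple}
\rho=\rho_{ABC},\qquad\sigma=\rho_{AC}\otimes I_B,\qquad\cN=\Tr_A,
\end{equation}
this difference is the conditional mutual information $I(A;B|C)_\rho$, and sufficiency means that $\rho_{ABC}$ is a short quantum Markov chain $A-C-B$ \cite{HJPW04}.

R\'enyi versions of these measures were proposed in \cite{BSW15,SBW15}. We treat them together, following the pattern of the $\alpha$-$z$ R\'enyi relative entropy \cite{AD15}. For $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$, put
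\begin{equation}
t\equiv\frac{1-\alpha}{z},\qquad p\equiv\frac{\alpha}{z},\qquad\text{so that}\quad p+t=\frac1z,
\end{equation}
and define, with all powers taken on supports,
\begin{align}
T&\equiv\sigma^{t/2}\,\cN^\dag\!\left(\cN(\sigma)^{-t/2}\cN(\rho)^{t}\cN(\sigma)^{-t/2}\right)\sigma^{t/2},\label{eq:T}\\
\Delta_{\alpha,z}(\rho,\sigma,\cN)&\equiv\frac1{\alpha-1}\log\Tr\left\{\left(\rho^{p/2}\,T\,\rho^{p/2}\right)^z\right\}.\label{eq:Delta}
\end{align}
For $\alpha>1$ we set $\Delta_{\alpha,z}=+\infty$ unless
\begin{equation}\label{eq:support}
\supp\left[\cN(\sigma)^{-t/2}\cN(\sigma^{t/2}\rho\,\sigma^{t/2})\,\cN(\sigma)^{-t/2}\right]\subseteq\supp\cN(\rho).
\end{equation}
This condition is automatic when $\cN(\rho)$ and $\cN(\sigma)$ have the same support. The two quantities of \cite{SBW15} are $\Delta_\alpha=\Delta_{\alpha,1}$ and $\widetilde\Delta_\alpha=\Delta_{\alpha,\alpha}$. We write $I_{\alpha,z}(A;B|C)_\rho$ for $\Delta_{\alpha,z}$ evaluated on \eqref{eq:cmi-triple}, so that $I_\alpha=I_{\alpha,1}$ and $\widetilde I_\alpha=I_{\alpha,\alpha}$ are the corresponding R\'enyi conditional mutual informations of \cite{BSW15}.

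Datta and Wilde \cite{DW15} considered positive definite $\rho$ and $\sigma$ with positive definite images. They proved that $\Delta_\alpha$ for $\alpha\in(0,1)\cup(1,2)$, and $\widetilde\Delta_\alpha$ for $\alpha\in(1/2,1)\cup(1,\infty)$, are non-negative and vanish if and only if $\cN$ is sufficient. They did not decide whether these ranges are needed, and they asked what can be said when the quantities are only close to zero.

Later work addressed the second question mainly for $\alpha\le1$, in the wake of the Fawzi--Renner inequality \cite{FR15}. Wilde \cite{Wil15} bounded $\widetilde\Delta_\alpha$, for $\alpha\in(1/2,1)$, by the fidelity of a rotated Petz recovery channel, and Junge \emph{et al.}\ \cite{JRSWW18} made the recovery independent of $\rho$. Dupuis and Wilde \cite{DuW16} obtained bounds for $\Delta_\alpha$ with $\alpha<1$. At $\alpha=1$, Sutter, Berta, and Tomamichel \cite{SBT17} replaced the fidelity by the measured relative entropy, while Fawzi and Fawzi \cite{FF18} found by numerical optimization that the relative entropy itself cannot be used.

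The closest earlier result is that of Rubboli, Arqand, and Wilde \cite{RAW26}. It concerns the log-Euclidean conditional mutual information, formally the case $z=\infty$. For $\alpha<1$ they bound it from below by the measured R\'enyi relative entropy of order $\alpha$ to a recovered state, and their recovery bound for $\alpha>1$ is an upper bound. A different family, with orders in $[1/2,1]$, was recently introduced in \cite{GBT26}.

\section{Summary of results}

We show that the behavior of $\Delta_{\alpha,z}$ is decided by the position of $z$ relative to $|\alpha-1|$. Let $\DM_\gamma$ denote the measured R\'enyi relative entropy and $D_{\alpha,z}$ the $\alpha$-$z$ R\'enyi relative entropy. In finite dimensions, we prove the following:

\begin{enumerate}
\item If $z\geq|\alpha-1|$, then every triple satisfies
\begin{equation}\label{eq:gamma}
\Delta_{\alpha,z}(\rho,\sigma,\cN)\geq\DM_\gamma\big(\rho\,\Vert\,\overline\cR_{|t|}(\cN(\rho))\big),\qquad
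\gamma\equiv\min\left\{\alpha,\frac{z}{z+1-\alpha}\right\},
\end{equation}
where the fraction is read as $+\infty$ if $z=\alpha-1$. The channel $\overline\cR_{|t|}$ is an explicit average of rotated Petz channels. It recovers $\sigma$ and does not depend on $\rho$. Moreover, $\Delta_{\alpha,z}=0$ if and only if $\cN$ is sufficient (Theorem~\ref{thm:main}).

\item If $z<|\alpha-1|$, then $\Delta_{\alpha,z}$ takes every real value on positive definite qubit states for which the dephasing channel is not sufficient. Likewise, $I_{\alpha,z}$ takes every real value on states that are not Markov chains (Theorem~\ref{thm:failure}).

\item In \eqref{eq:gamma}, neither the order $\gamma$ nor the constant in front of $\DM_\gamma$ can be increased, whichever channel recovering $\sigma$ is used (Theorem~\ref{thm:order}).

\item If $z=|\alpha-1|$, then $\DM_\gamma$ can be replaced by $D_{\alpha,z}$ (Theorem~\ref{thm:main}). If $z>|\alpha-1|$, it cannot. For the conditional mutual information this remains so even if the recovery channel on $C$ is optimized for the state (Theorem~\ref{thm:nogo}).
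\end{enumerate}

For $z=1$ and for $z=\alpha$ we have $\gamma=\alpha$. Hence the exact ranges for the theorem of Datta and Wilde are $\alpha\leq2$ for $\Delta_\alpha$ and $\alpha\geq1/2$ for $\widetilde\Delta_\alpha$, and throughout these ranges each quantity dominates a measured R\'enyi relative entropy of its own order. We know of no earlier lower bound of this kind with order above one, and of no earlier proof that the ranges cannot be enlarged.

The proof of \eqref{eq:gamma} for $\alpha<1$ adapts the interpolation method of \cite{Wil15,JRSWW18,SBT17} and is the counterpart, for finite $z$ and general channels, of the bound in \cite{RAW26}. For $\alpha>1$ we combine this method with an exact inversion identity. A related pairing of the orders $\alpha$ and $2-\alpha$ appears in \cite{DW15,DuW16}.

\section{Preliminaries}

All Hilbert spaces are finite dimensional and logarithms are natural. We write $\Vert X\Vert_q\equiv(\Tr|X|^q)^{1/q}$ for every $q>0$. H\"older's inequality $\Vert XY\Vert_q\le\Vert X\Vert_{q_1}\Vert Y\Vert_{q_2}$, with $1/q=1/q_1+1/q_2$, holds for all these exponents. A unit vector $\psi$ also stands for the state $|\psi\rangle\langle\psi|$.

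Restricting the input space to $\supp\sigma$ and the output space to $\supp\cN(\sigma)$ changes neither \eqref{eq:Delta} nor sufficiency. We therefore assume in the general proofs that $\sigma>0$ and $\cN(\sigma)>0$. Recovery channels can be extended to the original spaces in any way.

\subsection{Generalized relative entropies and recovery channels}

For states $\rho$ and $\eta$, the $\alpha$-$z$ R\'enyi relative entropy is
\begin{equation}
D_{\alpha,z}(\rho\Vert\eta)\equiv\frac1{\alpha-1}\log\Tr\left\{(\rho^{p/2}\eta^t\rho^{p/2})^z\right\}=-\frac2t\log\Vert\eta^{t/2}\rho^{p/2}\Vert_{2z},
\end{equation}
with the value $+\infty$ if $\alpha>1$ and $\supp\rho\not\subseteq\supp\eta$. Note that $\Delta_{\alpha,z}(\rho,\sigma,\Tr)=D_{\alpha,z}(\rho\Vert\sigma)$ when $\sigma$ is a state. The sandwiched quantity $\widetilde D_\alpha\equiv D_{\alpha,\alpha}$ does not increase under channels for $\alpha\geq1/2$ \cite{FL13}.

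The measured R\'enyi relative entropy $\DM_\gamma(\rho\Vert\eta)$ is the supremum, over all measurements, of the classical R\'enyi relative entropy of order $\gamma$ between the outcome distributions. It is non-decreasing in $\gamma$. The classical Pinsker inequality \cite[Theorem~31]{vEH14} gives
\begin{equation}\label{eq:pinsker}
\DM_\gamma(\rho\Vert\eta)\geq\tfrac12\min\{\gamma,1\}\,\Vert\rho-\eta\Vert_1^2.
\end{equation}
For $\gamma\in(0,1)\cup(1,\infty)$ and $r\equiv1-1/\gamma$, we have \cite[Lemma~3 and Theorem~4]{BFT17}
\begin{equation}\label{eq:variational}
\DM_\gamma(\rho\Vert\eta)=\sup_{\omega>0}\left\{\frac1r\log\Tr\{\rho\,\omega^r\}-\log\Tr\{\eta\,\omega\}\right\}.
\end{equation}

The rotated Petz channels \cite{Wil15} and their averages \cite{JRSWW18} are
\begin{align}
\cR^y(X)&\equiv\sigma^{\frac{1-iy}2}\cN^\dag\!\left(\cN(\sigma)^{-\frac{1-iy}2}X\,\cN(\sigma)^{-\frac{1+iy}2}\right)\sigma^{\frac{1+iy}2},\qquad y\in\mathbb R,\\
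\overline\cR_\theta&\equiv\int\cR^y\,d\beta_\theta(y),\qquad d\beta_\theta(y)\equiv\frac{\sin(\pi\theta)\,dy}{2\theta\,(\cosh(\pi y)+\cos(\pi\theta))},\qquad0<\theta<1.
\end{align}
Each $\beta_\theta$ is an even probability measure. We let $\beta_1$ be the point mass at zero, so that $\overline\cR_1=\cR^0$ is the Petz channel. All these channels map $\cN(\sigma)$ to $\sigma$.

Let $V$ be an isometry with $\cN(\cdot)=\Tr_E\{V(\cdot)V^\dag\}$. Suppressing identities on $E$, define the entire function
\begin{equation}
G(w)\equiv\cN(\rho)^{w/2}\,\cN(\sigma)^{-w/2}\,V\sigma^{w/2}.
\end{equation}
It is bounded on vertical strips, and $\Vert G(iy)\Vert_\infty\le1$ for real $y$. Moreover,
\begin{equation}\label{eq:G}
\Delta_{\alpha,z}=-\frac2t\log\Vert G(t)\rho^{p/2}\Vert_{2z},\qquad G(1+iy)^\dag G(1+iy)=\cR^y(\cN(\rho)),
\end{equation}
where the first identity assumes \eqref{eq:support} if $\alpha>1$.

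\subsection{Trace inequalities}

The first lemma is a known form of the multivariate Araki--Lieb--Thirring inequality \cite{SBT17,HKT17}.

\begin{lemma}\label{lem:interp}
Let $F$ be an entire matrix-valued function that is bounded on $0\le\operatorname{Re}w\le1$ and satisfies $\Vert F(iy)\Vert_\infty\le1$ for real $y$. For $\theta\in(0,1]$ and $q>0$,
\begin{equation}
\log\Tr|F(\theta)|^{q/\theta}\le\int\log\Tr|F(1+iy)|^q\,d\beta_\theta(y).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta<1$, the case $\theta=1$ being trivial. For any $F$ as above, the Stein--Hirschman theorem \cite[Theorem~3.1]{SBT17} gives
$\log\Vert F(\theta)\Vert_\infty\le\theta\int\log\Vert F(1+iy)\Vert_\infty\,d\beta_\theta(y)$.
Apply this to the antisymmetric tensor powers of $F$. With $A=|F(\theta)|^{1/\theta}$, $B_y=|F(1+iy)|$, and eigenvalues in decreasing order, we get
\[
\sum_{j\le k}\log\lambda_j(A)\le\int\sum_{j\le k}\log\lambda_j(B_y)\,d\beta_\theta(y)\qquad\text{for all }k.
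\]
By \cite[Theorem~7]{HKT17}, applied to the function $x^q$ and the trace norm, these inequalities imply $\log\Tr A^q\le\int\log\Tr B_y^q\,d\beta_\theta(y)$.
\end{proof}

\begin{corollary}\label{cor:omega}
For every triple, every $\theta\in(0,1]$, and every $\omega>0$,
\begin{equation}
\Vert G(\theta)\,\omega^{\theta/2}\Vert_{2/\theta}\le\left(\Tr\{\omega\,\overline\cR_\theta(\cN(\rho))\}\right)^{\theta/2}.
\end{equation}
\end{corollary}

\begin{proof}
Take $F(w)=G(w)\omega^{w/2}$ and $q=2$ in Lemma~\ref{lem:interp}. By \eqref{eq:G}, $\Tr|F(1+iy)|^2=\Tr\{\omega\,\cR^y(\cN(\rho))\}$. Now use the concavity of the logarithm.
\end{proof}

\begin{lemma}\label{lem:alt}
Let $\rho$ be a state, $Y>0$, and $p>0$. Then
\begin{equation}
\Vert Y^{1/2}\rho^{p/2}\Vert_{2/p}\le\left(\Tr\{\rho\,Y^{1/m}\}\right)^{m/2}\qquad\text{for }m=\min\{p,1\},
\end{equation}
and the reverse inequality holds for $m=\max\{p,1\}$.
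\end{lemma}

\begin{proof}
For $m=p$ this is the Araki--Lieb--Thirring inequality \cite{Ara90}: $\Tr\{(B^{p/2}A^pB^{p/2})^{1/p}\}$ is at most $\Tr\{AB\}$ if $p\le1$ and at least $\Tr\{AB\}$ if $p\ge1$. For $m=1\neq p$, apply H\"older's inequality to
\[
Y^{1/2}\rho^{p/2}=Y^{1/2}\rho^{1/2}\cdot\rho^{(p-1)/2}\quad(p>1),\qquad
Y^{1/2}\rho^{1/2}=Y^{1/2}\rho^{p/2}\cdot\rho^{(1-p)/2}\quad(p<1),
\]
and use $\Vert\rho^{a/2}\Vert_{2/a}=1$ for $a>0$.
\end{proof}

The next identity lets us pass from positive to negative values of $t$.

\begin{lemma}\label{lem:inverse}
Let $\alpha>1$, put $s\equiv-t$, and suppose that \eqref{eq:support} holds. Then
\begin{equation}
G(s)^\dag\,G(-s)\,\rho^{p/2}=\rho^{p/2}.
\end{equation}
\end{lemma}

\begin{proof}
With $\Pi$ the projection onto $\supp\cN(\rho)$, the left-hand side equals
\[
\sigma^{s/2}V^\dag\cN(\sigma)^{-s/2}\;\Pi\;\cN(\sigma)^{s/2}V\sigma^{-s/2}\rho^{p/2}.
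\]
Condition \eqref{eq:support} says that $\Pi$ fixes the range of $\cN(\sigma)^{s/2}V\sigma^{-s/2}\rho^{p/2}$. So $\Pi$ can be deleted, and the remaining factors cancel.
\end{proof}

\section{Sufficiency of quantum channels and recovery bounds}

\begin{theorem}\label{thm:main}
Let $(\rho,\sigma,\cN)$ be a triple, $\alpha\in(0,1)\cup(1,\infty)$, and $z>0$. If $\cN$ is sufficient for $\rho$ and $\sigma$, then $\Delta_{\alpha,z}(\rho,\sigma,\cN)=0$. If $z\geq|\alpha-1|$, then, with $\gamma$ as in \eqref{eq:gamma} and $\eta\equiv\overline\cR_{|t|}(\cN(\rho))$,
\begin{equation}\label{eq:main}
\Delta_{\alpha,z}(\rho,\sigma,\cN)\geq\DM_\gamma(\rho\Vert\eta)\geq\tfrac12\min\{\gamma,1\}\Vert\rho-\eta\Vert_1^2,
\end{equation}
and $\Delta_{\alpha,z}(\rho,\sigma,\cN)=0$ only if $\cN$ is sufficient. If $z=|\alpha-1|$, then also
\begin{equation}\label{eq:boundary}
\Delta_{\alpha,z}(\rho,\sigma,\cN)\geq D_{\alpha,z}\big(\rho\Vert\cR^0(\cN(\rho))\big).
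\end{equation}
\end{theorem}

\begin{proof}
We first prove \eqref{eq:main}. The hypothesis $z\geq|\alpha-1|$ means that $|t|\le1$. Put $m=\min\{p,1\}$ if $\alpha<1$ and $m=\max\{p,1\}$ if $\alpha>1$. Since $1/\gamma=\max\{1+t/p,\,1+t\}=1+t/m$, the exponent in \eqref{eq:variational} is $r=-t/m$. Fix $\omega>0$.

Suppose that $\alpha<1$. Since $\frac1{2z}=\frac t2+\frac p2$, H\"older's inequality, Corollary~\ref{cor:omega}, and Lemma~\ref{lem:alt} with $Y=\omega^{-t}$ give
\begin{align*}
\Vert G(t)\rho^{p/2}\Vert_{2z}&\le\Vert G(t)\omega^{t/2}\Vert_{2/t}\,\Vert\omega^{-t/2}\rho^{p/2}\Vert_{2/p}\\
&\le(\Tr\{\eta\,\omega\})^{t/2}\,(\Tr\{\rho\,\omega^r\})^{m/2}.
\end{align*}

Suppose that $\alpha>1$, and put $s=-t$. We may assume \eqref{eq:support}, since otherwise $\Delta_{\alpha,z}=+\infty$. Now $\frac p2=\frac s2+\frac1{2z}$. We apply in turn Lemma~\ref{lem:alt}, Lemma~\ref{lem:inverse}, H\"older's inequality, and Corollary~\ref{cor:omega}:
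\begin{align*}
(\Tr\{\rho\,\omega^r\})^{m/2}&\le\Vert\omega^{s/2}\rho^{p/2}\Vert_{2/p}\\
&=\Vert\omega^{s/2}G(s)^\dag\,G(-s)\rho^{p/2}\Vert_{2/p}\\
&\le\Vert G(s)\omega^{s/2}\Vert_{2/s}\,\Vert G(-s)\rho^{p/2}\Vert_{2z}\\
&\le(\Tr\{\eta\,\omega\})^{s/2}\,\Vert G(t)\rho^{p/2}\Vert_{2z}.
\end{align*}

In both cases \eqref{eq:G} yields
\[
\Delta_{\alpha,z}\geq\frac1r\log\Tr\{\rho\,\omega^r\}-\log\Tr\{\eta\,\omega\}.
\]
Taking the supremum over $\omega$ and using \eqref{eq:variational} and \eqref{eq:pinsker} proves \eqref{eq:main}. If $\Delta_{\alpha,z}=0$, then $\eta=\rho$, so $\overline\cR_{|t|}$ recovers both $\rho$ and $\sigma$.

We next prove \eqref{eq:boundary}, where $\eta=G(1)^\dag G(1)$. For $t=1$ it is an equality, because $T=\eta$. For $t=-1$, assume \eqref{eq:support} and take the polar decomposition $G(1)=W\eta^{1/2}$. Lemma~\ref{lem:inverse} gives $\rho^{p/2}=\eta^{1/2}W^\dag G(-1)\rho^{p/2}$. Hence $\supp\rho\subseteq\supp\eta$ and $\Vert\eta^{-1/2}\rho^{p/2}\Vert_{2z}\le\Vert G(-1)\rho^{p/2}\Vert_{2z}$, as required. (For positive definite operators this step is Choi's inequality, as used in \cite{DW15}.)

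Finally, suppose that $\cN$ is sufficient and let $z>0$ be arbitrary. If $\rho>0$, then Petz's criterion \cite{Petz88}, \cite[Theorem~5.1]{HMPB11} states that
\[
V^\dag\,\cN(\rho)^{iy}\cN(\sigma)^{-iy}\,V=\rho^{iy}\sigma^{-iy}\qquad\text{for all real }y.
\]
If $U$ and $V^\dag UV$ are both unitary, then $UV=V(V^\dag UV)$. Therefore $\cN(\rho)^{w}\cN(\sigma)^{-w}V=V\rho^w\sigma^{-w}$ for imaginary $w$, and by analyticity for all $w$. Taking $w=\pm s/2$, we obtain for every $s>0$
\begin{equation}\label{eq:intertwine}
G(s)=V\rho^{s/2},\qquad\cN(\sigma)^{s/2}V\sigma^{-s/2}\rho^{s/2}=\cN(\rho)^{s/2}V.
\end{equation}
These identities involve only positive powers of $\rho$ and $\cN(\rho)$. They thus extend to singular $\rho$: apply them to $(1-\xi)\rho+\xi\sigma/\Tr\{\sigma\}$, for which $\cN$ is also sufficient, and let $\xi\to0$.

If $t>0$, the first identity gives $G(t)\rho^{p/2}=V\rho^{1/(2z)}$. If $t=-s<0$, the second gives \eqref{eq:support}. Writing $\rho^{p/2}=\rho^{s/2}\rho^{1/(2z)}$, it also gives $G(t)\rho^{p/2}=\Pi V\rho^{1/(2z)}=V\rho^{1/(2z)}$, with $\Pi$ the projection onto $\supp\cN(\rho)$. Since $\Vert V\rho^{1/(2z)}\Vert_{2z}=1$, we conclude that $\Delta_{\alpha,z}=0$.
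\end{proof}

For the triple \eqref{eq:cmi-triple}, the channels $\cR^y$ act on $C$ alone, and we obtain the following.

\begin{corollary}\label{cor:cmi}
Let $\rho_{ABC}$ be any state and let $z\geq|\alpha-1|$. Then
$I_{\alpha,z}(A;B|C)_\rho\geq\DM_\gamma(\rho_{ABC}\Vert\overline\cR_{|t|}(\rho_{BC}))$,
and $I_{\alpha,z}(A;B|C)_\rho=0$ if and only if $\rho_{ABC}$ is a short quantum Markov chain $A-C-B$.
\end{corollary}

Lemma~\ref{lem:interp} also gives bounds with the average outside the relative entropy. Their log-Euclidean counterparts for the conditional mutual information are due to \cite{RAW26}.

\begin{proposition}\label{prop:outside}
Let $z\geq|\alpha-1|$. If $\alpha<1$, then every triple satisfies
\begin{equation}\label{eq:outside}
\Delta_{\alpha,z}(\rho,\sigma,\cN)\geq\int D_{\alpha,1-\alpha}\big(\rho\Vert\cR^y(\cN(\rho))\big)\,d\beta_t(y).
\end{equation}
If $\alpha>1$ and $\rho_{ABC}$ is positive definite, then
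\begin{equation}\label{eq:upper}
I_{\alpha,z}(A;B|C)_\rho\leq\int D_{\alpha,\alpha-1}\big(\rho_{ABC}\Vert\cR^y(\rho_{BC})\big)\,d\beta_{|t|}(y).
\end{equation}
\end{proposition}

\begin{proof}
Put $\kappa=\alpha/|\alpha-1|$, $q=2|\alpha-1|$, and $\theta=|t|$, so that $\kappa\theta=p$ and $q/\theta=2z$. For \eqref{eq:outside}, apply Lemma~\ref{lem:interp} to $F(w)=G(w)\rho^{\kappa w/2}$ and divide by $\alpha-1<0$. For \eqref{eq:upper}, we have $G(w)=\rho_{BC}^{w/2}\rho_C^{-w/2}\rho_{AC}^{w/2}$ and $G(-\overline w)^\dag=G(w)^{-1}$. Hence $G(-1-iy)^\dag G(-1-iy)=\cR^{-y}(\rho_{BC})^{-1}$. Apply the lemma to $F(w)=G(-w)\rho_{ABC}^{\kappa w/2}$ and recall that $\beta_\theta$ is even.
\end{proof}

For $\alpha\geq1/2$, H\"older's inequality gives $D_{\alpha,1-\alpha}(\rho\Vert\eta)\geq-\log\Vert\sqrt\rho\sqrt\eta\Vert_1^2$, so \eqref{eq:outside} contains the fidelity bound of \cite{JRSWW18}. For $\alpha>1$, $\alpha-1\le z\le\alpha$, and $\rho_{ABC}>0$, Corollary~\ref{cor:cmi} and \eqref{eq:upper} enclose $I_{\alpha,z}$ between two recovery errors of order $\alpha$. Both bounds are equalities for classical states.

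\section{Failure of the sufficiency criterion for $z<|\alpha-1|$}

Let $\cD$ be the qubit channel that deletes the off-diagonal entries in the basis $|0\rangle,|1\rangle$. From now on, $V$ is its isometric extension $V|x\rangle=|x\rangle_A|x\rangle_C$. We also use the strictly increasing function
\begin{equation}
\varphi(x)\equiv\frac{e^{(\alpha-1)x}}{\alpha-1}.
\end{equation}
We pass from pairs of states to tripartite states by means of a classical system $B$, a standard device (see, e.g., \cite{BLW15}).

\begin{lemma}\label{lem:flag}
Let $\sigma>0$ be a qubit state, and let $\{w_b,\rho_b\}$ be a finite ensemble of qubit states with $w_b>0$ and $\cD(\rho_b)>0$. For small $\lambda>0$, define the states
\begin{align}
\rho_*&\equiv\frac{\sigma-\lambda\sum_bw_b\rho_b}{1-\lambda}>0,\nonumber\\
\rho_{ABC}&\equiv\lambda\sum_bw_b\,V\rho_bV^\dag\otimes|b\rangle\langle b|_B+(1-\lambda)\,V\rho_*V^\dag\otimes|*\rangle\langle*|_B.\label{eq:flag}
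\end{align}
Then, for any fixed $\alpha\neq1$ and $z>0$,
\begin{equation}\label{eq:flag-expansion}
\varphi\big(I_{\alpha,z}(A;B|C)_\rho\big)=\lambda\sum_bw_b\,\varphi\big(\Delta_{\alpha,z}(\rho_b,\sigma,\cD)\big)+(1-\lambda)\varphi(0)+O(\lambda^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $\rho_{AC}=V\sigma V^\dag$, $\rho_C=\cD(\sigma)$, and $\rho_{BC}>0$. The operator in \eqref{eq:Delta} is block diagonal in $B$, and the weight of each block appears with the power $(p+t)z=1$. So $\varphi(I_{\alpha,z})$ is the weighted average of $\varphi(\Delta_{\alpha,z}(\,\cdot\,,\sigma,\cD))$ over the blocks.

Since $\rho_*=\sigma+O(\lambda)$, it remains to show that the smooth function $Q(\rho)=\Tr\{(\rho^{p/2}T\rho^{p/2})^z\}$ on positive definite states equals one and is stationary at $\rho=\sigma$. At that point $T=\sigma^t$, so $Q=1$, and
\begin{align*}
dQ&=2z\Tr\{\sigma^{1-p/2}\,d(\rho^{p/2})\}+z\Tr\{\sigma^{1-t}\,dT\}\\
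&=zp\Tr\{d\rho\}+z\Tr\{\cD(\sigma)^{1-t}\,d(\cD(\rho)^t)\}\\
&=z(p+t)\Tr\{d\rho\}=0.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:failure}
Let $0<z<|\alpha-1|$.
\begin{enumerate}
\item For every $v\in\mathbb R$, there are positive definite qubit states $\rho$ and $\sigma$ such that $\Delta_{\alpha,z}(\rho,\sigma,\cD)=v$ and $\cD$ is not sufficient for them.
\item There is a positive definite state of three qubits with $I_{\alpha,z}(A;B|C)<0$. For every $v\in\mathbb R$, there is a positive definite state, in some finite dimensions, that has $I_{\alpha,z}(A;B|C)=v$ and is not a Markov chain $A-C-B$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $\Delta_{\alpha,z}(\rho,\sigma,\cD)$ is unbounded below. For small $c>0$, let $\sigma$ have the eigenvector $\sqrt{1-c}\,|0\rangle+\sqrt c\,|1\rangle$ with eigenvalue $1-c$, and let its other eigenvalue be $c$. For real $k$,
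\begin{equation}\label{eq:entries}
(\sigma^k)_{00}=(1-c)^{1+k}+c^{1+k},\qquad(\sigma^k)_{11}=c(1-c)^k+(1-c)c^k.
\end{equation}
In particular, $\sigma_{11}=2c(1-c)$. For the channel $\cD$, the operator \eqref{eq:T} is
\[
T=\sum_{x=0,1}(\rho_{xx}/\sigma_{xx})^t\,\sigma^{t/2}|x\rangle\langle x|\sigma^{t/2}.
\]
With $M=\rho^{p/2}T\rho^{p/2}$ we have $(\Tr M/2)^z\le\Tr M^z\le2(\Tr M)^z$, so it is enough to estimate $\Tr M$.

If $\alpha<1$, then $t>1$. For $\rho=I/2$,
\[
\Tr M\geq2^{-p-t}\,(\sigma^t)_{11}/(\sigma_{11})^t\geq2^{-p-2t}c^{1-t}\to\infty\qquad(c\to0),
\]
and so $\Delta_{\alpha,z}\to-\infty$.

If $\alpha>1$, then $s\equiv-t$ satisfies $1<s<p$. Let $\psi$ be the unit vector proportional to $\sigma^{s/2}|1\rangle$, and set
\[
\rho=(1-a)|\psi\rangle\langle\psi|+a|\psi^\perp\rangle\langle\psi^\perp|,\qquad\text{where }a^{(p+s)/2}=c^{s-1}.
\]
As $c\to0$, we have $a\to0$ and, by \eqref{eq:entries}, $|\langle1|\psi\rangle|^2=O((c+c^{s/2})^2/c)\to0$. Hence $\rho_{00}\to1$, while $\rho_{11}\geq a$. Because $\sigma^{-s/2}\psi$ is proportional to $|1\rangle$,
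\[
\langle\psi|T|\psi\rangle=\frac{(\sigma_{11}/\rho_{11})^s}{(\sigma^s)_{11}}\le2^sc^{s-1}a^{-s}.
\]
Also,
\[
\Tr T=\sum_x(\sigma_{xx}/\rho_{xx})^s(\sigma^{-s})_{xx}=O(c^{1-s}+a^{-s}).
\]
Therefore $\Tr M\le\langle\psi|T|\psi\rangle+a^p\Tr T=O(a^{(p-s)/2})\to0$, and again $\Delta_{\alpha,z}\to-\infty$.

The quantity is also unbounded above. Indeed, if $\rho$ and $\sigma$ are diagonal in the basis $(|0\rangle\pm|1\rangle)/\sqrt2$, then $\cD(\rho)=\cD(\sigma)$ and $\Delta_{\alpha,z}$ is their classical R\'enyi relative entropy.

The pairs of positive definite qubit states form an open convex subset of $\mathbb R^6$, on which $\Delta_{\alpha,z}$ is continuous. Removing the subspace $\rho_{01}=\sigma_{01}$, which has codimension two, leaves a dense connected set. So $\Delta_{\alpha,z}$ takes every real value on that set. There $\Vert\cD(\rho)-\cD(\sigma)\Vert_1<\Vert\rho-\sigma\Vert_1$, which rules out sufficiency. This proves the first statement.

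For the second, apply Lemma~\ref{lem:flag} to an ensemble consisting of one positive definite state with $\Delta_{\alpha,z}<0$. For small $\lambda$ this gives a state $\rho_{ABC}$ of three qubits with $I_{\alpha,z}<0$. For $\xi\in(0,1)$, the state
\[
\rho^\xi_{ABC}=(1-\xi)\rho_{ABC}+\tfrac\xi4\,(I_{AC}-VV^\dag)\otimes I_B
\]
is positive definite. The two summands are supported on complementary subspaces of $AC$, so
\[
(\rho^\xi_{AC})^{t/2}(\rho^\xi_{ABC})^{p/2}=(1-\xi)^{1/(2z)}\rho_{AC}^{t/2}\rho_{ABC}^{p/2}+O(\xi^{1/(2z)}).
\]
Since $\rho_C$ and $\rho_{BC}$ are positive definite, $I_{\alpha,z}$ is continuous at $\xi=0$. It is thus negative for small $\xi$, and by Theorem~\ref{thm:main} such a $\rho^\xi_{ABC}$ is not a Markov chain.

Finally, $I_{\alpha,z}$ is additive on tensor products. On positive definite classical states it takes all values in an interval $[0,\delta)$ with $\delta>0$, and hence, using tensor powers, all non-negative values. Tensoring copies of $\rho^\xi_{ABC}$ with such a state produces any prescribed value $v$. The product is not a Markov chain, because $I(A;B|C)$ is additive and non-negative, and is positive on $\rho^\xi_{ABC}$.
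\end{proof}

\section{Optimality of the recovery bound}

\subsection{The order and the constant}

\begin{theorem}\label{thm:order}
Let $z\geq|\alpha-1|$. For every $\gamma'>\gamma$, there is a triple such that
\[
\Delta_{\alpha,z}(\rho,\sigma,\cN)<\DM_{\gamma'}\big(\rho\Vert\cR(\cN(\rho))\big)
\]
for every channel $\cR$ with $\cR(\cN(\sigma))=\sigma$. The same is true with $K\DM_\gamma$, for any $K>1$, in place of $\DM_{\gamma'}$.
\end{theorem}

\begin{proof}
Take $\cN=\Tr$ and qubit states $\rho$ and $\sigma$. Then $\cR(\cN(\rho))=\sigma$ and $\Delta_{\alpha,z}=D_{\alpha,z}(\rho\Vert\sigma)$. For $\rho=|0\rangle\langle0|$ and $\sigma=I/2$, both $\Delta_{\alpha,z}$ and $\DM_\gamma$ equal $\log2$. This proves the last claim.

For the first claim, we may take $\gamma'$ finite and on the same side of one as $\gamma$. If $\gamma=\alpha$, choose distinct commuting positive definite states, for which the R\'enyi relative entropy is strictly increasing in its order.

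Otherwise $\gamma=1/(1+t)$. Let $\rho$ be the pure state $\sqrt{1-a}\,|0\rangle+\sqrt a\,|1\rangle$, and let $\sigma=\operatorname{diag}(1-c,c)$. Measuring in the standard basis, we have
\begin{align*}
\Delta_{\alpha,z}&=-\frac1t\log\left[(1-a)(1-c)^t+a\,c^t\right],\\
\DM_{\gamma'}(\rho\Vert\sigma)&\geq\frac1{\gamma'-1}\log\left[(1-a)^{\gamma'}(1-c)^{1-\gamma'}+a^{\gamma'}c^{1-\gamma'}\right].
\end{align*}
If $t>0$, take $a=1/2$ and let $c\to0$. The right-hand sides tend to $\frac{\gamma}{1-\gamma}\log2$ and $\frac{\gamma'}{1-\gamma'}\log2$, and the second is larger. If $t<0$, take $a=c^{-t}$ and let $c\to0$. Then $\Delta_{\alpha,z}\to|t|^{-1}\log2$, whereas $a^{\gamma'}c^{1-\gamma'}=c^{1-\gamma'/\gamma}\to\infty$.
\end{proof}

\subsection{The measurement}

On the lines $z=|\alpha-1|$, inequality \eqref{eq:boundary} involves no measurement. We now show that this happens nowhere else. The result is an analytic counterpart, at orders $\alpha\neq1$, of the counterexample in \cite{FF18}.

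\begin{theorem}\label{thm:nogo}
Let $z>|\alpha-1|$.
\begin{enumerate}
\item There are a qubit state $\sigma>0$ and a finite set $\Psi$ of pure qubit states such that, for every qubit channel $\cR$, some $\psi\in\Psi$ satisfies
\[
\Delta_{\alpha,z}(\psi,\sigma,\cD)<D_{\alpha,z}\big(\psi\Vert\cR(\cD(\psi))\big).
\]
\item There is a state $\rho_{ABC}$, with $A$ and $C$ qubits and $B$ classical, such that
\[
I_{\alpha,z}(A;B|C)_\rho<\inf_{\cR_{C\to AC}}D_{\alpha,z}\big(\rho_{ABC}\Vert\cR_{C\to AC}(\rho_{BC})\big),
\]
where the infimum is over all channels from $C$ to $AC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $0<|t|<1$. For a pure state $\psi$,
\begin{equation}\label{eq:pure}
D_{\alpha,z}(\psi\Vert\eta)=\widetilde D_{1/(1+t)}(\psi\Vert\eta)=-\log\mu_\psi(\eta),\qquad\mu_\psi(\eta)\equiv\langle\psi|\eta^t|\psi\rangle^{1/t},
\end{equation}
where $\mu_\psi(\eta)=0$ if $t<0$ and $\psi\notin\supp\eta$. By the inequality between power means, $\mu_\psi(\eta)\le\langle\psi|\eta|\psi\rangle$.

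\emph{Proof of the first statement.} Let $X=|0\rangle\langle1|+|1\rangle\langle0|$, $S=I+\varepsilon X$, and $\sigma=S/2$, with $\varepsilon>0$ small. Write $P=\cD(\psi)=\operatorname{diag}(P_0,P_1)$, which will be positive definite for all states used below. Then
\[
T=S^{t/2}P^tS^{t/2},\qquad\Delta_{\alpha,z}(\psi,\sigma,\cD)=-\frac1t\log\langle\psi|T|\psi\rangle.
\]
The even function
\[
h(u)\equiv\frac{t\tanh u}{\tanh(tu)}
\]
tends to $1$ as $u\to0$ and to $|t|<1$ as $u\to\infty$. Fix $u_1,u_2>0$ with $h(u_1)\neq h(u_2)$. Let $\Psi$ consist of
\begin{itemize}
\item[(a)] the two unit vectors $\psi_x$ proportional to $S^{|t|/2}|x\rangle$, for $x=0,1$;
\item[(b)] the eight unit vectors $\sqrt{P_0}\,|0\rangle\pm\sqrt{P_1}\,|1\rangle$ with $P_0/P_1=e^{2u}$ and $u\in\{\pm u_1,\pm u_2\}$.
\end{itemize}
Suppose that some channel $\cR$ satisfies
\begin{equation}\label{eq:hyp}
\mu_\psi(\cR(P))\geq\langle\psi|T|\psi\rangle^{1/t}\qquad\text{for all }\psi\in\Psi.
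\end{equation}
Put $\eta_x=\cR(|x\rangle\langle x|)$ and $a_x=\langle0|\eta_x|1\rangle$. The constants in the error terms below depend only on $t$, $u_1$, and $u_2$.

For the state $\psi_x$ we have $P_x=1-O(\varepsilon^2)$. If $t<0$, then $\langle\psi_x|T|\psi_x\rangle=P_x^t/(S^{|t|})_{xx}$. If $t>0$, then $\langle\psi_x|T|\psi_x\rangle\geq P_x^t\,(S^t)_{xx}$. In either case the right-hand side of \eqref{eq:hyp} is at least $1-O(\varepsilon^2)$. Since $\cR(P)=\eta_x+O(\varepsilon^2)$, it follows that $\langle\psi_x|\eta_x|\psi_x\rangle\geq1-O(\varepsilon^2)$, that is, $\Vert\eta_x^{1/2}\psi_x^\perp\Vert=O(\varepsilon)$. Up to a phase, $\psi_x^\perp$ is within $O(\varepsilon)$ of $|1-x\rangle$. Hence $\langle1-x|\eta_x|1-x\rangle=O(\varepsilon^2)$, and $a_x=O(\varepsilon)$ by positivity.

Now let $\psi$ be of type (b). The state $\cR(P)$ has diagonal $P+O(\varepsilon^2)$ and off-diagonal entry $a\equiv P_0a_0+P_1a_1=O(\varepsilon)$. Expanding $\cR(P)^t$ and $T$ to first order about $P^t$ gives
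\[
\langle\psi|\big(\cR(P)^t-T\big)|\psi\rangle=\pm2\sqrt{P_0P_1}\left[\frac{P_0^t-P_1^t}{P_0-P_1}\operatorname{Re}a-\frac{t\varepsilon}2(P_0^t+P_1^t)\right]+O(\varepsilon^2).
\]
By \eqref{eq:hyp}, $t$ times the left-hand side is non-negative for both choices of sign. So the bracket is $O(\varepsilon^2)$. As $P_0-P_1=\tanh u$ and $(P_0^t-P_1^t)/(P_0^t+P_1^t)=\tanh(tu)$, this means that
\[
\operatorname{Re}(P_0a_0+P_1a_1)=\tfrac\varepsilon2\,h(u)+O(\varepsilon^2).
\]
Replacing $u$ by $-u$ exchanges $P_0$ and $P_1$. Adding the two relations, we get
\[
\operatorname{Re}(a_0+a_1)=\varepsilon\,h(u_j)+O(\varepsilon^2)\qquad\text{for }j=1\text{ and }j=2.
\]
This is impossible for small $\varepsilon$. Fixing such an $\varepsilon$ proves the first statement.

\emph{Proof of the second statement.} We use a minimax argument to turn $\Psi$ into an ensemble. The function $\mu_\psi$ is homogeneous of degree one. On positive definite operators its superlevel sets are convex, because $x^t$ is operator concave for $0<t<1$ and operator convex for $-1<t<0$. So $\mu_\psi$ is concave there. On positive semidefinite operators it is the decreasing limit of $\mu_\psi(\eta+\xi I)$ as $\xi\to0$, and is therefore concave and upper semicontinuous.

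The function $\varphi(-\log\mu)=\mu^{1-\alpha}/(\alpha-1)$ is convex and decreasing in $\mu$. Consequently,
\[
f_\psi(\cR)\equiv\varphi\big(D_{\alpha,z}(\psi\Vert\cR(\cD(\psi)))\big)-\varphi\big(\Delta_{\alpha,z}(\psi,\sigma,\cD)\big)
\]
is convex, lower semicontinuous, and bounded below on the compact convex set of qubit channels. By the first statement, there is a $\delta>0$ with $\max_\psi f_\psi(\cR)\geq2\delta$ for all $\cR$.

The set of $v\in\mathbb R^\Psi$ that dominate $(f_\psi(\cR))_\psi$ for some $\cR$ is thus disjoint from $(-\infty,2\delta)^\Psi$. It is convex, and it is non-empty because all $f_\psi$ are finite at the completely depolarizing channel. A separating hyperplane gives a probability vector $w$ such that $\sum_\psi w_\psi f_\psi(\cR)\geq2\delta$ whenever all $f_\psi(\cR)$ are finite. Since the $f_\psi$ are bounded below, we can mix $w$ slightly with the uniform distribution and obtain strictly positive weights with
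\begin{equation}\label{eq:gap}
\sum_\psi w_\psi f_\psi(\cR)\geq\delta\qquad\text{for every qubit channel }\cR.
\end{equation}

Let $\rho_{ABC}$ be the state \eqref{eq:flag} for the ensemble $\{w_\psi,\psi\}$, and let $\cR'$ be any channel from $C$ to $AC$. Fix a channel $\mathcal E$ from $AC$ to a qubit with $\mathcal E(V(\cdot)V^\dag)=\operatorname{id}$, and put $\cR=\mathcal E\circ\cR'$. The quantity $\varphi(D_{\alpha,z}(\rho_{ABC}\Vert\cR'(\rho_{BC})))$ is the weighted average of the corresponding quantities for the blocks of $B$. For the block $\psi$, equation \eqref{eq:pure} and data processing for the sandwiched order $1/(1+t)>1/2$ give
\[
D_{\alpha,z}\big(V\psi\Vert\cR'(\cD(\psi))\big)\geq D_{\alpha,z}\big(\psi\Vert\cR(\cD(\psi))\big).
\]
For the block $*$ we use $D_{\alpha,z}\geq0$, which follows from Theorem~\ref{thm:main} with $\cN=\Tr$. Combining these bounds with \eqref{eq:flag-expansion} and \eqref{eq:gap}, we find that
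\[
\varphi\big(D_{\alpha,z}(\rho_{ABC}\Vert\cR'(\rho_{BC}))\big)-\varphi\big(I_{\alpha,z}(A;B|C)_\rho\big)\geq\lambda\delta-O(\lambda^2).
\]
The error term does not depend on $\cR'$. A sufficiently small $\lambda$ completes the proof.
\end{proof}

\section{Conclusion and open questions}

In finite dimensions, the characterization of sufficient channels and short quantum Markov chains by the vanishing of $\Delta_{\alpha,z}$ and $I_{\alpha,z}$ holds exactly when $z\geq|\alpha-1|$. Throughout this region it is robust, with no dependence on dimension: a small value forces a small recovery error, as quantified by a measured R\'enyi relative entropy of optimal order. The measured quantity can be replaced by $D_{\alpha,z}$ only on the boundary of the region.

Our converse bound \eqref{eq:upper} covers only $\alpha>1$ and positive definite tripartite states, and we have not given a two-sided characterization of the general triples for which $\Delta_{\alpha,z}$ is small. It would also be interesting to know which other mixtures of rotated Petz channels can replace $\overline\cR_{|t|}$ in \eqref{eq:main}, and whether Theorem~\ref{thm:main} extends to von Neumann algebras, where \eqref{eq:support} would have to become a domain condition.

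\end{document}
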